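# Minimax Rates and a Phase Transition for Privacy-Preserving Sparse PCA in Distributed Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the minimax risk of estimating a sparse principal subspace when data providers must be differentially private against an untrusted server. The result holds for sub-Gaussian data with a general covariance matrix and a constant eigengap, for every rank, and over all interactive protocols. No warm start is assumed. Let $N$ providers hold $m$ records each, in dimension $d$ with sparsity $s$ and rank $k$, and put $B=Nm^2\epsilon^2$. If $m\gtrsim s$ or $B\gtrsim d^2$, the optimal squared error, capped at one, is
$$\frac{sk}{Nm}+\frac{s^2k^2}{B}+s\min\Big\{\frac{kd}{B},\sqrt{\frac{kd}{mB}},\frac{\sqrt k}{m}\Big\}.$$
If both conditions fail, every protocol has constant error, even when this expression tends to zero.

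## 1 Introduction

Principal component analysis (PCA) summarizes a distribution on $\mathbb R^d$ by the span of the $k$ leading eigenvectors of its covariance matrix $\Sigma$. When this subspace involves only $s$ coordinates, $n$ samples estimate it with squared error of order $s(k+\log d)/n$ [20].

In many applications the samples belong to several institutions, and none of them trusts the party that coordinates the analysis. Each institution must then make its own messages differentially private. Ge, Wang, Wang and Liu [11] formulated sparse PCA in this setting and analyzed a noisy truncated power method. Their Theorem 4.3 bounds its error by a statistical term, a privacy term and a geometrically decaying optimization term. The theorem assumes an accurate initial estimate. Its privacy term does not decrease when providers are added, and it is not matched by a lower bound.

We improve the privacy term to the optimal one, and we find when the initial estimate can be dispensed with. Unless each provider has enough records to locate the subspace by itself, sparsity does not reduce the privacy budget needed to get started.

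**Related works.** One group of results assumes a trusted curator. Private sparse eigenvector estimation is studied in [14, 22]. Kumar, Pandey, Sarkar and Tian [16] obtain sample sizes polynomial in the sparsity and $\log d$ when both the covariance and its leading eigenvector are sparse.

A second group allows an untrusted server. Li, Cai, Xia and Zhang [17] find the federated minimax rate for the spiked model without sparsity. Wang and Xu [21] treat sparse PCA with one record per provider and no interaction. Zhang, Nakada and Zhang [23] show that federated sparse mean estimation incurs a cost polynomial in $d$.

A third group concerns lower bounds under information constraints. Dagan and Shamir [7] prove a barrier quadratic in $d$ for finding a correlated pair with limited communication or memory. This is the closest precedent for our phase transition. For one private record per provider, statistical query arguments suggest the same barrier. The difficulty here is to obtain the right threshold for $m$ nearly as large as $s$. We use the Hellinger decomposition of [4, 15], orthogonality arguments in the style of [1], the van Trees method as in [2, 5], and a Poincaré inequality for Ising models [9].

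Our algorithm also builds on known ideas: the noisy power method [13], greedy support enlargement [18], polynomial approximation of spectral projectors [10], sample-and-aggregate [19], stability through strong convexity [3], and Lipschitz extension of quadratic statistics [6].

**Our Contributions.**

(i) We give a protocol that attains the rate in the abstract from a cold start, in polylogarithmically many rounds.

(ii) We prove a matching lower bound for all interactive $(\epsilon,\delta)$-private protocols, including the dependence on the rank.

(iii) We prove that consistent estimation is impossible when $m\lesssim s$ and $B\lesssim d^2$. The warm start assumed in [11] can therefore hide a factor $d/s$ in the number of providers required.

## 2 Collaborative PCA with an Untrusted Server

There are $N$ providers with $m$ records each, and $n=Nm$. A *protocol* has finitely many steps. At each step a party determined by the earlier messages posts a new message. It may depend on the earlier messages, on that party's private randomness and, for a provider, on its records. Providers may speak many times. Message distributions have densities with respect to fixed measures. The estimate is a function of the transcript $Z$.

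**Definition 2.1 (Differential Privacy).** A protocol is $(\epsilon,\delta)$-private if $\Pr(Z\in E)\le e^\epsilon\Pr(Z'\in E)+\delta$ for all events $E$, whenever the transcripts $Z,Z'$ arise from data differing in one record.

Throughout, $0<\epsilon<1$ and $0<\delta<1/2$.

**Definition 2.2 (Subspace Sparsity).** An orthogonal projector is $s$-sparse if it has at most $s$ nonzero rows.

**Assumption 2.3.** The records are i.i.d. from a law in the class $\mathcal M(d,s,k,g)$, defined by three conditions.

1. $\mathbb Ee^{\langle u,X\rangle}\le e^{\|u\|^2/2}$ for all $u$. Hence $\mathbb EX=0$ and $\Sigma\preceq I$.
2. The projector $\Pi$ onto the $k$ leading eigenvectors of $\Sigma$ is $s$-sparse. Its row support is denoted by $S$.
3. $\lambda_k(\Sigma)-\lambda_{k+1}(\Sigma)\ge g>0$.

After rescaling, this contains the model of [11]. The parameters $s,k,g$ are known.

We write $\|\cdot\|$ for the Euclidean or operator norm, $P_T$ for the projector onto a set $T$ of coordinates, and $\Sigma_T=P_T\Sigma P_T$. Define
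$$L=\log\frac{8nd}{\delta},\qquad B=Nm^2\epsilon^2,\qquad \omega=\frac1n+\frac dB,$$
$$M=\min\Big\{\frac{kd}{B},\sqrt{\frac{kd}{mB}},\frac{\sqrt k}{m}\Big\},\qquad R=\frac{sk}{n}+\frac{s^2k^2}{B}+sM.$$
The letters $c,C$ denote universal constants. We write $a\lesssim b$ if $a\le (L/g)^Cb$ for some $C$. We write $a\ll b$ if $a\le (L/g)^{-C}b$ for a $C$ that is large compared with the exponents already fixed.

A set $T$ is *warm* if $\|(I-P_T)\Pi\|\le g/16$. For example, the support of any projector within $g/16$ of $\Pi$ is warm.

## 3 A Privacy-Preserving Support Expansion Algorithm

The algorithm finds a warm set, fits a subspace on it, and repeatedly adds coordinates on which the fit has a large residual. Below, $\Lambda_1,\Lambda_2,\Lambda_3,\Lambda$ are powers of $L/g$ with sufficiently large universal exponents, chosen in that order.

**Algorithm 1.** If $\Lambda R\ge1$, return any estimate. Otherwise:

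1. Let $T$ be the supplied warm set, if there is one. If not, obtain $T$ from LocalStart when $m\ge\Lambda_2s$, and from FilterStart otherwise. Set $\Gamma=k$.
2. While $\Gamma\ge\Lambda_3R$, set
$$Q\leftarrow\mathrm{Fit}(T),\quad \tau\leftarrow\frac{g}{100}\sqrt{\Gamma/s},\quad T\leftarrow T\cup\mathrm{Screen}(T,Q,\tau),\quad \Gamma\leftarrow\Big(1-\frac{g^3}{128}\Big)\Gamma.$$
3. Return $\widehat Q=\mathrm{Fit}(T)$.

**Aggregation.** In each round the providers evaluate a statistic on fresh records. If replacing one record moves the statistic by at most $\Delta$ in Euclidean norm, each provider adds independent $N(0,4L\Delta^2/\epsilon^2)$ noise to every entry. The server averages the replies.

The number of rounds has a public bound $K\lesssim1$. If $m\ge2K$, each provider forms $K$ batches of equal even size. Otherwise the providers form $K$ equal groups, one per round. This is possible because $n\ge1/R>\Lambda$. A round thus sees $N$ and $m$ reduced by factors $\lesssim1$, and within a round we keep the same letters for the reduced values.

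**Product$(T,V)$.** Let $V\in\mathbb R^{d\times q}$ be supported on $T$ and rescaled to $\|V\|=1$. Aggregate the sample mean of $P_Txx^\top V$, after shrinking each summand to Frobenius norm at most $CL\sqrt{|T|q}$. Then undo the rescaling.

**Fit$(T)$.** Let $q=\min\{|T|,2k+\lceil CL\rceil\}$, and draw a uniformly random orthonormal $q$-frame $V$ supported on $T$. Replace $V$ by an orthonormal basis of Product$(T,V)$, and do so $\lceil CL/g\rceil$ times. Return $V$ times the $k$ leading eigenvectors of the symmetric part of $V^\top\mathrm{Product}(T,V)$.

**Screen$(T,Q,\tau)$.** This procedure looks for coordinates $j\notin T$ at which $\|Q^\top\Sigma e_j\|$ is large. Put $r=\Lambda_1(\tau+\sqrt{k/m})$ and $h=\Lambda_1r$, and let $[\cdot]_h$ denote clipping to $[-h,h]$. For a list $y=(y_1,\dots,y_m)$ of vectors in $\mathbb R^k$, define
$$\Phi(y)=\max_{\|u\|\le r}\Big\{\frac1m\sum_t[\langle u,y_t\rangle]_h-\frac{\|u\|^2}2\Big\}.$$
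The score of coordinate $j$ is $F_j=2\Phi(y)-2\Phi(y^-)$. Here $y_t=x_{tj}Q^\top x_t$, and $y^-$ is $y$ with its second half negated. Use the first rule that applies.

1. If $k\omega\le2R/s$, draw $G\in\mathbb R^{k\times q}$ with i.i.d. $N(0,1/q)$ entries, where $q=\lceil CL\rceil$. Apply Product$([d],\cdot)$ to each column of $QG$. Return the $j\notin T$ whose row in the answer has norm at least $3\tau$.
2. If $d/B\le1/m$, aggregate $(F_j)_{j\notin T}$. Return the coordinates with value at least $10\tau^2$.
3. Otherwise let $s'=\lceil10^5s/g^3\rceil$. Each provider forms $((F_j-2\tau^2)_+)_{j\notin T}$, subtracts its $(s'+1)$-th largest entry (zero if there is none), and takes positive parts. Aggregate the result. Return the coordinates with value at least $10\tau^2$.

**FilterStart.** Let $\ell=\lceil8L/g^2\rceil$. Given a threshold $\lambda$ and a vector $y$, put $y_{0,i}=\mathbf 1\{i\ge\lambda\ell\}\,y$ for $0\le i\le \ell$, and
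$$y_{a,i}=y_{a-1,i}+\mathrm{Product}([d],\,y_{a-1,i+1}-y_{a-1,i}),\qquad 1\le a\le\ell,\quad 0\le i\le\ell-a.$$
The *filter* maps $y$ to $y_{\ell,0}$. Draw $\lceil CL\rceil$ standard Gaussian vectors and apply the filter $\lceil\log_2d\rceil+1$ times to each. Keep the $s$ coordinates with the largest mean square over the outputs. Return the union of these sets over all multiples $\lambda\in[0,1]$ of $g/4$.

**LocalStart.** Let $\zeta=g^2/400$ and $b=\lceil CsL^3/g^4\rceil$. Let $\mathcal C$ be the compact set of matrices $0\preceq A\preceq I$ whose $k$-th eigengap is at least $g$ and whose leading projector $\Pi(A)$ is $s$-sparse. For a block of $b$ records, define
$$\psi(A)=\sup_{\|u\|=1,\ \|u\|_0\le2s}\Big|\frac1b\sum_t\min\{\langle u,x_t\rangle^2,CL\}-u^\top Au\Big|.$$
Choose a probability measure $\nu$ on $\mathcal C$ minimizing
$$\int\psi\,d\nu+\frac\zeta k\|\overline\Pi_\nu\|_F^2,\qquad\text{where }\ \overline\Pi_\nu=\int\Pi(A)\,d\nu(A).\tag{3.1}$$
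Aggregate the average of $\overline\Pi_\nu$ over $\lfloor m/b\rfloor$ disjoint blocks. The server finds an $s$-sparse rank-$k$ projector nearest to the answer in the norm $\|A\|_{[2s]}=\max_{|T|\le2s}\|P_TAP_T\|$, and returns its support.

## 4 Analysis of the Optimal Accuracy-Privacy Tradeoff

**Theorem 4.1 (Privacy of Algorithm 1).** For arbitrary data, Algorithm 1 is $(\epsilon,\delta)$-private. This remains true if the server chooses the inputs of the procedures adversarially.

*Proof.* See Appendix A. □

**Definition 4.2.** The distance between rank-$k$ projectors is $\mathcal D(\Pi,\Pi')=\|(I-\Pi)\Pi'\|_F=\|\Pi-\Pi'\|_F/\sqrt2$. An orthonormal frame is identified with its projector. The minimax risk is
$$\mathfrak R=\inf_{(\epsilon,\delta)\text{-private protocols}}\ \sup_{\mathcal M(d,s,k,g)}\ \mathbb E\min\{1,\mathcal D^2(\widehat Q,\Pi)\}.$$

**Theorem 4.3 (Minimax rate and phase transition).** There are universal constants $C,g_0>0$ such that the following hold with $\Lambda=(L/g)^C$.

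**(a)** Suppose $m\ge\Lambda s$ or $B\ge\Lambda d^2$. Under Assumption 2.3, with probability at least $1-1/n$, Algorithm 1 satisfies
$$\min\{1,\mathcal D^2(\widehat Q,\Pi)\}\le\Lambda R.$$
In particular $\mathfrak R\le2\Lambda R$. The error bound holds with no condition on $m$ or $B$ if a warm set of size $O(s)$, independent of the data, is supplied.

For the lower bounds, assume $g\le g_0$, $\max\{2k,C\}\le s\le d/C$ and $\delta\le(8nd)^{-10}$.

**(b)** For all $N$ and $m$, we have $\mathfrak R\ge L^{-C}\min\{1,R\}$.

**(c)** If $m\le s/(CL)$ and $B\le d^2/C$, then $\mathfrak R\ge1/2$.

*Proof.* See Appendix B for (a) and Appendix C for (b) and (c). □

In the following comments $g$ is constant and logarithmic factors are ignored.

- **Phase transition.** Take $k=m=1$. The risk is at least $1/2$ until $N\epsilon^2$ reaches order $d^2$, and then it falls to order $s/d$. With a warm start, $N\epsilon^2$ of order $sd$ already gives a small error.

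- **Comparison with [11].** The noise in [11] is calibrated to records of bounded norm. Suppose $\|X\|^2\le\varrho$ in our scaling. The squared privacy term of their Theorem 4.3 is then at least of order $sk^2\varrho^2/(m^2\epsilon^2)$, and the squared statistical term is $sk^2/n$. With this norm bound and a warm start, our algorithm gives $sk/n+sk^2\varrho/(Nm^2\epsilon^2)$ (Remark B.7). The privacy term improves by a factor $N\varrho$ and the statistical term by a factor $k$.

- **The cost of finding the support.** With $u=d/(Nm\epsilon^2)$, the last term of $R$ equals $(s/m)\min\{ku,\sqrt{ku},\sqrt k\}$. It changes form at $u=1/k$ and at $u=1$, so the middle regime is absent at rank one. The term is at most $s\sqrt k/m$, and estimation can remain consistent when $d$ is much larger than $n$.

- **When privacy is free.** Suppose $sk/n$ is small. The nonprivate rate is attainable exactly when $m\epsilon^2\gtrsim sk$ and, in addition, either $N\lesssim\sqrt k$ or $m\epsilon^2\gtrsim d\min\{1,N/k\}$.

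- **Computation.** Fit, FilterStart and the first screening rule take polynomial time. The score $\Phi$ maximizes a function with $m^{O(k)}$ concave quadratic pieces, which takes polynomial time for fixed $k$. LocalStart uses exhaustive search, and we do not claim that it is efficient.

## 5 Conclusion

The minimax risk of distributed private sparse PCA consists of a local rate and a separate threshold for finding a starting point. Both are determined here up to logarithms, for a constant eigengap. We have not obtained the sharp dependence on a vanishing eigengap or the best guarantee in polynomial time. The threshold may also be lower on smaller classes, such as the spiked model, whose diagonal carries information about the support.

## A Proof of Theorem 4.1

Each record enters one reply. Given the earlier messages, that reply is a Gaussian mechanism, which is $(\epsilon,\delta)$-private when its noise variance exceeds $2\log(1.25/\delta)\Delta^2/\epsilon^2$ [8, Theorem A.1]. The other messages do not use the record. It remains to give sensitivities $\Delta$ that are valid for all data.

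*Product.* Shrinking gives $\Delta=2CL\sqrt{|T|q}/m$.

*Screen.* One record changes $\Phi$ by at most $2h/m$, and hence $F_j$ by at most $8h/m$. So rule 2 has $\Delta=8h\sqrt d/m$. In rule 3, order statistics are 1-Lipschitz in the maximum norm, so each final entry changes by at most $16h/m$. The final vector always has at most $s'$ nonzero entries. Thus $\Delta=16h\sqrt{2s'}/m$.

*LocalStart.* One record changes $\psi$ uniformly by at most $CL/b$. Let $\nu,\nu'$ minimize (3.1) for two neighboring blocks. By first-order optimality, each objective increases by at least $(\zeta/k)\|\overline\Pi_\nu-\overline\Pi_{\nu'}\|_F^2$ when its minimizer is replaced by the other one. Adding the two inequalities gives $\|\overline\Pi_\nu-\overline\Pi_{\nu'}\|_F^2\le CLk/(\zeta b)$. Hence
$$\Delta=\frac{\sqrt{CLk/(\zeta b)}}{\lfloor m/b\rfloor}\lesssim\frac{\sqrt{sk}}m.\tag{A.1}$$
□

## B Proof of Theorem 4.3(a)

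We may assume $\Lambda R<1$. Then $R\ll1$ and $L/g\le n$. The probabilistic estimates below are conditional on the earlier rounds, and each fails with probability at most $e^{-CL}$ for a large $C$. Their number is polynomial in $nd$, so they all hold with probability at least $1-1/n$.

If $k\omega>2R/s$, then $kd/B>k/n+2M$. So $M$ is not its first term. If it is the second, then $kd/B>1/m$. It follows that
$$k\omega>2R/s\quad\Longrightarrow\quad \omega\le2d/B,\quad M<kd/B,\quad M\ge1/m,\quad m\ge s/R.\tag{B.1}$$

### B.1 Fitting on a warm set

We use the Davis–Kahan bound: if a symmetric matrix $A$ has $k$-th eigengap $\gamma$, the leading projectors of $A$ and a symmetric $A'$ differ by at most $2\|A-A'\|/\gamma$ in operator norm.

**Lemma B.1.** Let $0\preceq A\preceq I$ have $k$-th eigengap at least $\gamma$ and leading projector $\Pi_A$. For every rank-$k$ projector $\Pi'$, writing $\mathcal D=\mathcal D(\Pi_A,\Pi')$,
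$$\gamma\mathcal D^2\le\operatorname{tr}A(\Pi_A-\Pi')\le\mathcal D^2,\qquad\|(I-\Pi')A\Pi'\|_F\le2\mathcal D.\tag{B.2}$$
If $P$ is a projector with $\|(I-P)\Pi_A\|\le\eta$, then $PAP$ is within $4\eta$ of a matrix that has leading projector $\Pi_A$, the same $k$ leading eigenvalues as $A$, and eigengap at least $\gamma$.

*Proof.* Put $\Pi^\perp=I-\Pi_A$, $A_1=A\Pi_A$ and $A_2=A\Pi^\perp$. The trace equals $\operatorname{tr}A_1(I-\Pi')-\operatorname{tr}A_2\Pi'$. These two terms lie in $[\lambda_k\mathcal D^2,\mathcal D^2]$ and $[0,\lambda_{k+1}\mathcal D^2]$ respectively. Each of $A_1,A_2$ contributes at most $\mathcal D$ to $\|(I-\Pi')A\Pi'\|_F$.

For the last claim use $A_1+\Pi^\perp PA_2P\Pi^\perp$. We have $\|PA_1P-A_1\|\le2\eta$. The other difference is at most $2\eta$ because $\|\Pi_AP\Pi^\perp\|\le\eta$. □

For a warm set $T$, this lemma and interlacing give
$$\lambda_k(\Sigma_T)\ge\lambda_k(\Sigma)-g/4,\qquad\lambda_{k+1}(\Sigma_T)\le\lambda_{k+1}(\Sigma).\tag{B.3}$$
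Let $\Pi_T=Q_TQ_T^\top$ be the leading projector of $\Sigma_T$, where the columns of $Q_T$ are eigenvectors.

**Lemma B.2.** Write Product$(T,V)=\Sigma_TV+E$. For any fixed $U$ with $p$ orthonormal columns and $p+q\lesssim n$,
$$\|U^\top E\|\lesssim\|V\|\sqrt{(p+q)(1/n+|T|q/B)}.$$

*Proof.* Let $\|V\|=1$. Every coordinate of every $x$ and $V^\top x$ is at most $C\sqrt L$ in absolute value, so no summand is shrunk. A product of two linear forms in $x$ is subexponential. Bernstein's inequality on nets of the two unit spheres bounds the sampling error by $\lesssim\sqrt{(p+q)/n}$. The averaged Gaussian noise has entrywise variance $\lesssim|T|q/B$. □

**Lemma B.3.** If $T$ is warm and $|T|\lesssim s$, then $\mathcal D^2(\mathrm{Fit}(T),\Pi_T)\lesssim R$.

*Proof.* Put $t=|T|$ and $v^2=1/n+tq/B$, so that $tv^2\lesssim R/k\ll1$. By (B.3), the eigengap $\gamma$ of $\Sigma_T$ is at least $g/2$.

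Hardt and Price [13, Corollary 1.1 and Theorem 2.4] prove the following. Suppose that $\eta<1/2$ and all power-step errors satisfy
$$5\|E\|\le\eta\gamma,\qquad5\|Q_T^\top E\|\le\gamma\frac{\sqrt q-\sqrt{k-1}}{C\sqrt t}.$$
Then $\|(I-VV^\top)Q_T\|\le\eta$ from step $O(\gamma^{-1}\log(t/\eta))$ onward, except with probability $e^{-c(q-k)}+e^{-ct}$.

Lemma B.2 gives $\|E\|\lesssim v\sqrt t$ and $\|Q_T^\top E\|\lesssim v\sqrt q$. For $q<t$ the conditions therefore hold with $n^{-1/2}\le\eta\lesssim\sqrt{R/k}$. For $q=t$ the conclusion is trivial.

With $P=VV^\top$, the output is the leading eigenspace of $P\Sigma_TP$ plus a perturbation of norm $\lesssim\sqrt{R/k}$. Lemma B.1 and Davis–Kahan give operator-norm error $\lesssim\sqrt{R/k}$. The distance $\mathcal D$ is at most $\sqrt k$ times this error. □

### B.2 Finding a warm set

**Lemma B.4.** If $m\ge\Lambda_2s$, LocalStart returns a warm set.

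*Proof.* Choose $\Lambda_2$ so that a batch contains a block. For a fixed unit vector $u$, truncation at $CL$ changes $\mathbb E\langle u,x\rangle^2$ by at most $\zeta/4$. The empirical truncated average is $CL\sqrt d$-Lipschitz in $u$. The $2s$-sparse unit vectors have a net of mesh $c\zeta/(L\sqrt d)$ and size $e^{CsL}$. Hoeffding's inequality and the choice of $b$ now give $\psi(\Sigma)\le\zeta$ in every block.

For $A\in\mathcal C$, restrict $A$ and $\Sigma$ to the union of the supports of $\Pi(A)$ and $\Pi$. This preserves both leading projectors and does not decrease the gaps. So $\|\Pi(A)-\Pi\|\le2(\psi(A)+\zeta)/g$. Comparing with the point mass at $\Sigma$ in (3.1) gives $\int\psi\,d\nu\le2\zeta$. Hence $\|\overline\Pi_\nu-\Pi\|\le6\zeta/g$ in every block.

By (A.1), the averaged noise has entrywise variance $\lesssim sk/B$. A union bound over supports bounds its $[2s]$-norm by $\lesssim\sqrt{s^2k/B}\le\sqrt R\ll1$. The server's projector is therefore within $12\zeta/g+g/100\le g/16$ of $\Pi$ in the $[2s]$-norm. For the difference of two $s$-sparse projectors, this is the operator norm. □

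**Lemma B.5.** If $m<\Lambda_2s$ and $B\ge\Lambda d^2$, FilterStart returns a warm set of size at most $5s/g$.

*Proof.* We have $n\ge B/m\ge\Lambda d/\Lambda_2$, so $d\omega\ll1$. By (B.1), also $sk\omega\le2R\ll1$.

Some grid point $\lambda$ lies in $[\lambda_{k+1}+g/4,\lambda_k-g/4]$. Fix it. Without errors the filter computes $p(\Sigma)y$, where $p(x)=\Pr(\mathrm{Bin}(\ell,x)\ge\lambda\ell)$. Hoeffding's inequality gives $\|p(\Sigma)-\Pi\|\le e^{-L}\le\sqrt\omega$.

Every error-free node has norm at most $\|y\|$. An error at one node reaches a later node multiplied by a matrix $\binom ai\Sigma^i(I-\Sigma)^{a-i}$, which has norm at most one. By Lemma B.2, each error is $\lesssim\sqrt\omega$ times the norm of its input in any fixed direction, and so $\lesssim\sqrt{d\omega}$ times that norm overall. By induction all nodes have norm at most $2\|y\|$. Thus the filter returns $\Pi y+w$, where for all $j$
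$$|w_j|\lesssim\sqrt\omega\,\|y\|,\qquad|(\Pi w)_j|\lesssim\sqrt{\omega\Pi_{jj}}\,\|y\|,\qquad\|w\|\le\|y\|/L.$$

Let $y^0,y^1,\dots$ be the iterates from one Gaussian start. All have norm $\lesssim\sqrt d$. Summing the second bound gives $|(\Pi y^a-\Pi y^0)_j|\le\sqrt{\Pi_{jj}}/4$, and so $\|\Pi y^a\|\lesssim\sqrt k$. Since $\|y^{a+1}\|\le\|\Pi y^a\|+\|y^a\|/2$, the norm is $\lesssim\sqrt k$ after $\lceil\log_2d\rceil$ steps. The next and final iterate therefore satisfies
$$|y_j-(\Pi y^0)_j|\le\sqrt{\Pi_{jj}}/4+\eta,\qquad\eta\lesssim\sqrt{k\omega}.$$

The variable $(\Pi y^0)_j$ is $N(0,\Pi_{jj})$, so its root mean square over the starts is at least $\sqrt{\Pi_{jj}}/2$. The observed root mean square is thus at least $\sqrt{\Pi_{jj}}/4-\eta$ on $S$ and at most $\eta$ off $S$. If some $j\in S$ is omitted, a coordinate outside $S$ is kept, and so $\sqrt{\Pi_{jj}}\le8\eta$. Hence $\|(I-P_T)\Pi\|_F^2\lesssim sk\omega\ll1$. □

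### B.3 Screening

**Lemma B.6.** Put $\rho_j=\|Q^\top\Sigma e_j\|$ for $j\notin T$. Suppose $R\ll s\tau^2$ and at most $s'$ of the $\rho_j$ exceed $\tau$. Then the set $J$ returned by Screen satisfies
$$\{j:\rho_j\ge8\tau\}\subseteq J\subseteq\{j:\rho_j>\tau\}.$$

*Proof.* Under rule 1, row $j$ of $\Sigma QG$ has norm in $[\rho_j/2,2\rho_j]$. By Lemma B.2 its error is $\lesssim\sqrt{k\omega}$, which is at most $\tau/2$. This proves the claim for that rule.

For the other rules, (B.1) gives $k\ll m$. Fix $j$ and a provider. Let $w=\mathbb Ey_t$, so that $\|w\|=\rho_j\le1$. Let $\bar y_1,\bar y_2$ be the means of the two halves, and $\bar y$ the full mean. We use three estimates:
$$\|\bar y_i-w\|\lesssim\sqrt{k/m},\qquad|\langle\bar y,y_t\rangle|\lesssim\|\bar y\|+k/m,\qquad\Big\|\sum_{t\in I}\pm y_t\Big\|^2\lesssim|I|(k+|I|).\tag{B.4}$$
The first is Bernstein's inequality. For the second, separate $\|y_t\|^2/m$ and condition on the other records. The third holds for all sets $I$ and all signs simultaneously. Indeed $|x_{tj}|\le C\sqrt L$, and by a union bound the matrix with rows $Q^\top x_t$, $t\in I$, has norm at most $C(\sqrt k+\sqrt{|I|L})$. The last two estimates also hold for $y^-$.

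*The clipping is inactive at the maximum.* We claim that $\Phi(y)=\|\bar y\|^2/2$ whenever $\|\bar y\|\le r$, and likewise for $y^-$. By (B.4), $|\langle\bar y,y_t\rangle|\le h/2$, so $u=\bar y$ attains this value. Take another feasible $u=\bar y+v$, and let $I$ be the set of clipped terms. The objective at $u$ is at most
$$\frac{\|\bar y\|^2}2-\frac{\|v\|^2}2+\frac1m\sum_{t\in I}|\langle v,y_t\rangle|-\frac{|I|h}{2m}.$$
If $|I|\ge k$, then $\|v\|\le2r$ and (B.4) give $\sum_I|\langle v,y_t\rangle|\lesssim r|I|\ll h|I|$. If $|I|<k$, then for some $a\lesssim1$,
$$\frac1m\sum_I|\langle v,y_t\rangle|\le\frac{a\|v\|\sqrt{|I|k}}m\le\frac{\|v\|^2}2+\frac{a^2|I|k}{2m^2},$$
and $a^2k/m\le h$. This proves the claim.

We have $\|\bar y-w\|\le r/10$, and the mean of $y^-$ has norm at most $r/10$. If $\rho_j>r/2$, use the fixed vector $u=rw/(2\rho_j)$, at which nothing is clipped. It gives $\Phi(y)\ge3r^2/40$, so $F_j\ge r^2/8\ge64\tau^2$.

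If $\rho_j\le r/2$, the claim gives $F_j=\langle\bar y_1,\bar y_2\rangle$. Then
$$F_j-\rho_j^2=\langle w,\bar y_1+\bar y_2-2w\rangle+\langle\bar y_1-w,\bar y_2-w\rangle.$$
Apply Bernstein's inequality, conditioning on the first halves for the second term. For one provider, and for the average $\bar F_j$ over providers, we obtain
$$|F_j-\rho_j^2|\lesssim\frac{\rho_j}{\sqrt m}+\frac{\sqrt k}m,\qquad|\bar F_j-\rho_j^2|\lesssim\frac{\rho_j}{\sqrt n}+\sqrt{\frac k{mn}}.\tag{B.5}$$

*Rule 2.* Here $M=\sqrt{kd/(mB)}$. By (B.1), both $\omega$ and $\sqrt{k\omega/m}$ are at most $2M\ll\tau^2$. The second error in (B.5) is therefore at most $(\rho_j^2+\tau^2)/4$. The privacy noise is $\lesssim(\tau+\sqrt{k/m})\sqrt{d/B}$, and so at most $\tau^2$. The answer is below $3\tau^2$ when $\rho_j\le\tau$, and above $40\tau^2$ when $\rho_j\ge8\tau$.

*Rule 3.* Here $\sqrt k/m=M\ll\tau^2$, so the first error in (B.5) is at most $(\rho_j^2+\tau^2)/4$. At every provider, $(F_j-2\tau^2)_+$ vanishes when $\rho_j\le\tau$ and exceeds $40\tau^2$ when $\rho_j\ge8\tau$. The subtracted order statistic is zero. The privacy noise is $\lesssim(\tau+\sqrt{k/m})\sqrt{s/B}$. This is at most $\tau^2$, because $sk/B$ and $1/m$ are both at most $R/s$. □

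### B.4 Geometric convergence

Let $\mathcal E(T)=\operatorname{tr}\Sigma(\Pi-\Pi_T)$ and $D_T=\mathcal D(\Pi,\Pi_T)$. By (B.2), $gD_T^2\le\mathcal E(T)\le D_T^2$. Define the residual
$$Y=(I-P_T)\Sigma Q_T=(I-\Pi_T)\Sigma Q_T.$$
For a warm set $T$ and any set $J$,
$$\|Y\|_F\le2D_T,\qquad\|P_SY\|_F\ge\frac g2D_T,\qquad\mathcal E(T)-\mathcal E(T\cup J)\ge\frac g8\|P_JY\|_F^2.\tag{B.6}$$
The first inequality is (B.2).

For the second, write $P_SY=\Sigma_{S\cup T}Q_T-Q_T\Theta$, where $\Theta$ holds the leading eigenvalues of $\Sigma_T$. Multiply on the left by $I-\Pi$, which commutes with $\Sigma_{S\cup T}$. On the range of $I-\Pi$, that matrix has eigenvalues at most $\lambda_{k+1}(\Sigma)$. By (B.3), the diagonal entries of $\Theta$ exceed this by at least $g/2$. The inequality follows column by column.

For the third, apply (B.2) to $\Sigma_{T\cup J}$. The decrease of $\mathcal E$ is at least $(g/2)\mathcal D^2(\Pi_T,\Pi_{T\cup J})$, while $\|P_JY\|_F\le2\mathcal D(\Pi_T,\Pi_{T\cup J})$.

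We now show by induction that $\mathcal E(T)\le\Gamma$ and that each iteration adds at most $s'$ coordinates. There are at most $CL/g^3$ iterations, so $|T|\lesssim s$ throughout. The initial set is warm by Lemmas B.4 and B.5, supersets of warm sets are warm, and initially $\mathcal E(T)\le k$.

By Lemma B.3 and the choice of $\Lambda_3$, there is an orthogonal matrix $O$ with $\|Q-Q_TO\|_F\le\tau\sqrt s$. So $(\rho_j)$ is within $\tau\sqrt s$ of the vector of row norms of $Y$. It follows that $\sum_j\rho_j^2\le9\Gamma/g$, and at most $9\Gamma/(g\tau^2)\le s'$ of the $\rho_j$ exceed $\tau$. Lemma B.6 gives $|J|\le s'$ and
$$\|P_JY\|_F\ge\frac g2D_T-9\tau\sqrt s.$$
If $\mathcal E(T)\ge\Gamma/2$, the right side is at least $g\sqrt\Gamma/4$. Then (B.6) decreases $\mathcal E$ by at least $g^3\Gamma/128$. If $\mathcal E(T)<\Gamma/2$, it suffices that $\mathcal E$ does not increase. This completes the induction.

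At termination $D_T^2\le\Lambda_3R/g$. Lemma B.3 and the triangle inequality prove (a). □

**Remark B.7.** Suppose $\|X\|^2\le\varrho$ is known and a warm set is supplied. Replace $|T|$ by $\varrho$ in the shrinking radius, and always use screening rule 1. Lemma B.2 then holds with $\varrho$ in place of $|T|$. Put $R'=sk/n+sk^2\varrho/B$. Lemma B.3 gives squared error $\lesssim R'$, and the squared row error of rule 1 is $\lesssim k(1/n+\varrho/B)\le R'/s$. So Section B.4 proves (a) with $R'$ in place of $R$.

## C Proof of Theorem 4.3(b) and (c)

### C.1 Reduction to one record

Write $H^2(P,P')=\int(\sqrt p-\sqrt{p'})^2$, so that $\mathrm{TV}\le H$. The density of the transcript factors into terms that each involve the data of one provider. The following result uses only this factorization.

**Lemma C.1** ([4, Lemma 2], from [15])**.** Fix two laws for a provider's data set. For $b\in\{0,1\}^N$, let $\mathbb P_b$ be the law of the transcript when the data sets are independent and provider $i$ uses law $b_i$. Then
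$$H^2(\mathbb P_{\mathbf 0},\mathbb P_{\mathbf 1})\le C\sum_iH^2(\mathbb P_{\mathbf 0},\mathbb P_{e_i}).$$

Averaging over the other providers' data leaves an $(\epsilon,\delta)$-private channel from the records of provider $i$ to the transcript.

**Lemma C.2.** Let $\mathcal K$ be an $(\epsilon,\delta)$-private channel on one record, and let $\kappa=\mathcal KP_0$ for a fixed law $P_0$. There are functions $f_z$ with $|f_z|\le2\epsilon$ such that, for all $x$,
$$\int|\mathcal K(z|x)-\kappa(z)(1+f_z(x))|\,dz\le2\delta.$$
Moreover, for all laws $P,P'$,
$$H^2(\mathcal KP,\mathcal KP')\le16\delta+2\,\mathbb E_{z\sim\kappa}(Pf_z-P'f_z)^2.$$

*Proof.* Define $1+f_z(x)$ by clipping $\mathcal K(z|x)/\kappa(z)$ to $[e^{-\epsilon},e^\epsilon]$. By privacy, each side of the clipping changes at most $\delta$ of mass. The two output laws thus move by at most $\sqrt{2\delta}$ each in $H$. For the clipped densities, use $(\sqrt a-\sqrt b)^2\le(a-b)^2$ for $a,b\ge1/e$. □

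For a private channel on $m$ records, change the records from $P$ to $P'$ one at a time. The triangle inequality and the convexity of $H^2$ give
$$H^2(\mathcal KP^m,\mathcal KP'^m)\le16m^2\delta+2m\sum_{t=1}^m\mathbb E_W\mathbb E_{z\sim\kappa_W}(Pf_{W,z}-P'f_{W,z})^2.\tag{C.1}$$
Here $W$ lists the records other than the $t$-th. Those before $t$ have law $P'$, and those after $t$ have law $P$. Once $P_0$ is fixed, $\kappa_W$ and $f_{W,z}$ do not depend on $P$ or $P'$.

### C.2 Proof of (c)

**The prior.** Let $d'=d-k+1$, $p=s/(4d')$ and $a^2=\theta/s$, where $\theta$ is a small universal constant. Draw independent $\mu_1,\dots,\mu_{d'}$, each equal to $0$ with probability $1-p$ and to $\pm a$ with probability $p/2$ each. In this proof $S$ denotes the support of $\mu$.

Under $P_\mu$, draw a hidden fair sign $\xi$, and then independent signs $x_j$ with means $\xi\mu_j$. The covariance of $x$ is $I+\mu\mu^\top-\operatorname{diag}(\mu_j^2)$. A record consists of $x/2$ and $k-1$ further independent fair signs. We absorb these further signs into the channel.

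Since $s\ge CL$, we have $s/8\le|S|\le s/2$ with probability at least $1-\delta$. In that case the law belongs to $\mathcal M(d,s,k,\theta/64)$, and its leading subspace contains $v=\mu/\|\mu\|$. The sub-Gaussian condition follows from $\mathbb Ee^{\langle u,x\rangle}\le\cosh\langle u,\mu\rangle\,e^{\|u\|^2/2}$.

Let $\mathbb P_\mu$ be the law of the transcript. Let $\overline{\mathbb P}$ be its law when each provider uses its own independent copy of $\mu$. We will prove
$$\mathbb E_\mu H^2(\mathbb P_\mu,\overline{\mathbb P})\le CNm^2(\epsilon^2/d^2+d\delta).\tag{C.2}$$
Under the hypotheses of (c), this gives $\mathbb E\,\mathrm{TV}(\mathbb P_\mu,\overline{\mathbb P})\le1/10$. Under $\overline{\mathbb P}$ the estimate is independent of $\mu$, so $\mathbb E\|\widehat Q^\top v\|^2\le k/d'$ by symmetry. The loss is at least $1-\|\widehat Q^\top v\|^2$. Hence $\mathfrak R\ge1-\delta-k/d'-1/10\ge1/2$.

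**Step 1: one provider and one coordinate.** By Lemma C.1, it suffices to bound $\mathbb EH^2(p_\mu,\mathbb Ep_\mu)$, where $p_\mu=\mathcal KP_\mu^m$ and the private channel $\mathcal K$ does not depend on $\mu$. Let $\mu^{(j)}$ be $\mu$ with coordinate $j$ set to zero. Convexity and the Efron–Stein inequality give
$$\mathbb EH^2(p_\mu,\mathbb Ep_\mu)\le2\,\mathbb E\big\|\sqrt{p_\mu}-\mathbb E\sqrt{p_\mu}\big\|_{L^2}^2\le2\sum_j\mathbb EH^2(p_{\mu^{(j)}},p_\mu).$$

Apply (C.1) with $P_0$ uniform, and fix $t$. Let $F$ be the even part of the multilinear extension of $f_{W,z}$. Then $P_\mu f_{W,z}=F(\mu)$, and the difference in (C.1) is $\mu_j\partial_jF(\mu)$ up to sign. Its absolute value is at most $4$.

The law of $W$ in (C.1) depends on $j$. Include the hidden signs, and compare it with the law under which all of $W$ comes from $P_\mu$. The density ratio is
$$\prod_{t'>t}(1+\mu_j\xi_{t'}x_{t'j})^{-1}\le\exp\Big(a\Big|\sum_{t'>t}\xi_{t'}x_{t'j}\Big|+ma^2\Big).$$
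Since $ma^2L$ is small, Hoeffding's inequality makes this at most $2$, except with probability $\delta$. It therefore suffices to show
$$\mathbb E\sum_j\mu_j^2(\partial_jF(\mu))^2\le C(\epsilon^2/d^2+d\delta)\tag{C.3}$$
when $W\sim P_\mu^{m-1}$ and $z\sim\kappa_W$. Note that $z$ is independent of $\mu$ and of the hidden signs given $W$.

**Step 2: a second derivative.** Theorem 1 of [9] states the following. If a law on $\{\pm1\}^q$ is proportional to $e^{y^\top Jy/2}$ with $0\preceq J\prec I$, then every function $\varphi$ satisfies
$$(1-\|J\|)\operatorname{Var}\varphi\le\sum_i\mathbb E\operatorname{Var}(\varphi\mid y_{-i}).$$

View $W$ as an $(m-1)\times d'$ matrix, with submatrix $W_S$ and vector of hidden signs $\xi$. Write $\mu_S=a\sigma$. Given $(S,W,z)$, the pair $(\xi,\sigma)$ has law proportional to $\exp(\beta\,\xi^\top W_S\sigma)$, where $\beta=\operatorname{artanh}a\le2a$.

Given $(\mu,\xi)$, the matrix $W_S-\xi\mu_S^\top$ has independent, centered, bounded entries. As $m,L\le s$, we get $\|W_S\|\le C\sqrt s$ with probability at least $1-2\delta$. This event depends only on $(S,W)$. Choose $\theta$ so that it implies $\beta\|W_S\|\le1/4$. Adding $I/4$ to the interaction matrix does not change the law, and the cited inequality applies with $\|J\|\le1/2$.

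The conditional law is invariant under a global sign change, and $\partial_jF$ is odd. So $\partial_jF(\mu)$ has conditional mean zero. Its variance over a single sign $\sigma_l$ is at most $a^2(\partial_l\partial_jF(\mu))^2$. It does not depend on $\sigma_j$ or on $\xi$. Therefore
$$\mathbb E\sum_j\mu_j^2(\partial_jF(\mu))^2\le2\,\mathbb E\sum_{j\ne l}\mu_j^2\mu_l^2(\partial_j\partial_lF(\mu))^2+Cd\delta.\tag{C.4}$$

**Step 3: the support remains hidden.** Under the product law on signs with mean $\mu$, the Fourier coefficient of $F$ at $\{j,l\}$ is $\sqrt{(1-\mu_j^2)(1-\mu_l^2)}\,\partial_j\partial_lF(\mu)$. Bessel's inequality gives, for every $\mu$ in the support of the prior,
$$\sum_{j\ne l}(\partial_j\partial_lF(\mu))^2\le C\epsilon^2.$$

Now condition on $(W,\xi,z)$ instead. The coordinates of $\mu$ are then independent. The likelihood ratio of $\mu_j=\pm a$ against $\mu_j=0$ is $\prod_{t'}(1\pm a\xi_{t'}x_{t'j})$. By Hoeffding's inequality, all these ratios are at most $2$, except with probability $d\delta$. On that event,
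$$\mathbb E[\mu_j^2\mid W,\xi,z]\le2pa^2\le1/d'.$$
By multilinearity, $\partial_j\partial_lF(\mu)$ involves neither $\mu_j$ nor $\mu_l$. The right side of (C.4) is thus at most $C\epsilon^2/d'^2+Cd\delta$. This proves (C.3), and with it (C.2). □

### C.3 Proof of (b)

Now let $d'=d-k$. For $A\in\mathbb R^{d'\times k}$, let $P_A$ be the law of $(2\xi,A\xi+w)/3$, where $\xi\in\mathbb R^k$ and $w\in\mathbb R^{d'}$ are independent standard Gaussian vectors. Write $\Sigma_A$ for its covariance, $\Pi_A$ for the leading projector, and $\mathbb P_A$ for the law of the transcript.

Call $A$ *valid* if it has at most $s/2$ nonzero rows and $\|A\|_F\le c_0$, a small constant. A valid $A$ gives a law in $\mathcal M(d,s,k,1/4)$, with $\|\Pi_A-\Pi_0\|\le6c_0$.

For valid $A,A'$, the matrix $\Sigma_{A'}-\Sigma_A$ has Frobenius norm at most $\|A'-A\|_F$, and its lower-left block is $\frac29(A'-A)$. Since $(I-\Pi_A)\Sigma_A\Pi_A=0$, inequality (B.2) gives
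$$2\mathcal D(\Pi_A,\Pi_{A'})\ge\|(I-\Pi_A)(\Sigma_{A'}-\Sigma_A)\Pi_A\|_F\ge(2/9-12c_0)\|A'-A\|_F.$$
Let $\widehat A$ be a valid matrix whose projector is nearest to $\widehat Q$. Then, for every valid $A$,
$$\|\widehat A-A\|_F^2\le C\min\{1,\mathcal D^2(\widehat Q,\Pi_A)\}.\tag{C.5}$$

**The first two terms of $R$.** Let only the first $\lfloor s/2\rfloor$ rows of $A$ vary, giving $D=k\lfloor s/2\rfloor$ parameters. The score $U$ of one record consists of the corresponding entries of $w\xi^\top$. These are centered and orthonormal.

Condition on all other records, and apply Lemma C.2 with $P_0=P_A$. Put $r_z=\mathcal K(z|\cdot)/\kappa(z)-1-f_z$. Then $\mathbb E[U\mid z]=P_A(Uf_z)+P_A(Ur_z)$. By Bessel's inequality the first term has squared norm at most $4\epsilon^2$. Since $P_A|r_z|\le4$, Cauchy–Schwarz gives
$$\mathbb E_z\|P_A(Ur_z)\|^2\le4\,\mathbb E_zP_A(\|U\|^2|r_z|)\le8\delta D.$$
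Let $V_i$ be the conditional expectation of the total score of provider $i$ given $Z$. Jensen's inequality and the triangle inequality give $\mathbb E\|V_i\|^2\le m^2(8\epsilon^2+16\delta D)$.

The data sets are independent given any prefix of the transcript. Hence the conditional expectation of the score of provider $i$ changes only when that provider speaks. The $V_i$ are thus sums of disjoint martingale increments, and they are orthogonal. Their sum is the score of $Z$. So the Fisher information of $Z$ has trace at most $8B+1$. By data processing, the trace is also at most $nD$.

Give the entries independent squared-cosine priors on $[-c_0/\sqrt D,c_0/\sqrt D]$. The prior information has trace $\pi^2D^2/c_0^2$. The van Trees inequality [12] bounds the Bayes risk below by $D^2$ divided by the sum of the expected data trace and the prior trace. With (C.5),
$$\mathfrak R\ge\frac{cD^2}{\min\{nD,8B+1\}+CD^2}\ge c\min\Big\{1,\frac{sk}n+\frac{s^2k^2}B\Big\}.\tag{C.6}$$

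**The last term of $R$.** Put $\tau^2=L^{-C_1}\min\{1/s,M\}$ with $C_1$ large. Let $a^2=\tau^2/k$ and $\vartheta\sim N(0,a^2I_k)$. We claim that for every $A$, valid or not,
$$\sum_j\mathbb E_\vartheta H^2(\mathbb P_A,\mathbb P_{A+e_j\vartheta^\top})\le CL^2Ba^2(1+m\tau^2)+CNm^2d\delta.\tag{C.7}$$

Apply Lemma C.1, and then (C.1) with $P_0=P=P_A$. Fix a provider and an index $t$. Describe a record by the coordinates $(\xi,w)$, which are standard Gaussian under $P_A$. The alternative adds $\langle\vartheta,\xi\rangle$ to $w_j$.

For $f=f_{W,z}$, define under $P_A$
$$f_j=\mathbb E[f\mid\xi,w_j]-\mathbb E[f\mid\xi],\qquad b_j=\mathbb E[f_jw_j\xi].$$
Orthogonality gives $\sum_j\|f_j\|_2^2\le4\epsilon^2$ and $\|b_j\|\le\|f_j\|_2$. The likelihood ratio of one record is $1+\langle\vartheta,\xi\rangle w_j$ plus a remainder, whose squared $L^2$ norm is
$$(1-2\|\vartheta\|^2)^{-1/2}-1-\|\vartheta\|^2\le C\|\vartheta\|^4\qquad\text{for }\|\vartheta\|^2\le1/4.$$
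Except with probability $\delta$, we have $\|\vartheta\|^2\le CL\tau^2\le1/4$. Also $\tau^4\le a^2$. The squared difference in (C.1) is then at most
$$2\langle\vartheta,b_j\rangle^2+CL^2a^2\|f_j\|_2^2.\tag{C.8}$$

It remains to control what $W$ reveals about $\vartheta$. Let $\Xi$ be the matrix whose rows are the vectors $\xi$ of the first $t-1$ records, and let $\mathbf w$ list their coordinates $w_j$. After averaging over $\vartheta$, the law of $\mathbf w$ given $\Xi$ is $N(0,I+a^2\Xi\Xi^\top)$. Let $\gamma$ be the vector of eigenvalues of $a^2\Xi\Xi^\top$. The following three statements about $W$ hold except with probability $C\delta$.

1. We have $\|\gamma\|\le\sqrt k\,a^2\|\Xi\|^2\le C\tau^2(m+k+L)/\sqrt k\le CL^{1-C_1}$.
2. The density of $W$ relative to $P_A^{m-1}$ is at most $2$. Indeed, its logarithm is $\frac12\sum_i(\gamma_iG_i^2-\log(1+\gamma_i))$ with independent standard Gaussian $G_i$, and this is at most $CL\|\gamma\|+\|\gamma\|^2$.
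3. The posterior of $\vartheta$ is Gaussian, with covariance at most $a^2I$ and mean $a^2(I+a^2\Xi^\top\Xi)^{-1}\Xi^\top\mathbf w$. The squared norm of this mean is at most $a^4\|\Xi^\top\mathbf w\|^2\le CL^2a^4mk=CL^2a^2m\tau^2$.

By the third statement, the expectation of (C.8) given $(W,z)$ is at most $CL^2a^2(1+m\tau^2)\|f_j\|_2^2$. By the second, we may replace the law of $W$ by $P_A^{m-1}$ at the cost of a factor $2$. This law does not depend on $j$, so we can use $\sum_j\|f_j\|_2^2\le4\epsilon^2$. The exceptional events contribute $Cd\delta$, because the original squared differences are bounded. This proves (C.7).

The definition of $M$ gives $Ba^2(1+m\tau^2)\le2dL^{-C_1}$. Hence, for every $A$,
$$\frac1{d'}\sum_j\mathbb E_\vartheta\mathrm{TV}(\mathbb P_A,\mathbb P_{A+e_j\vartheta^\top})\le10^{-4}.$$

Now draw the rows of $A$ independently. Each is $N(0,a^2I_k)$ with probability $p=s/(4d')$, and zero otherwise. Let $\widehat S$ be the row support of $\widehat A$, so that $|\widehat S|\le s/2$. Since $p\le1/2$,
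$$\Pr(j\in\widehat S\mid A_j\ne0)\le2\Pr(j\in\widehat S)+2\,\mathbb E_{A,\vartheta}\mathrm{TV}(\mathbb P_A,\mathbb P_{A+e_j\vartheta^\top}).$$
The expected number of nonzero rows of $A$ that lie in $\widehat S$ is thus at most $p(s+2\cdot10^{-4}d')\le s/1000$.

The number of rows with $\|A_j\|^2\ge\tau^2/4$ is binomial with mean at least $s/8$. Also $\mathbb E\|A\|_F^2=s\tau^2/4$. By Markov's and Chebyshev's inequalities, the following three events occur together with probability at least $1/2$:

- $A$ is valid;
- at least $s/10$ rows have $\|A_j\|^2\ge\tau^2/4$;
- at most $s/20$ nonzero rows lie in $\widehat S$.

On their intersection $\|\widehat A-A\|_F^2\ge s\tau^2/80$. By (C.5), $\mathfrak R\ge cL^{-C_1}\min\{1,sM\}$. Together with (C.6), this proves (b). □
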